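# Error Bounds and Multiplier Rules without Normal Compactness in Duals of Schur Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems $x\in C$, $g(x,u)=0$, where the smooth mapping $g$ takes values in an infinite-dimensional space $Z$. Point conditions for error bounds and the Fritz John rule normally require a compactness or closed range assumption. We prove that none is needed when $Z$ is the dual of a space with the Schur property, $C$ is a weak-star closed subset of a dual space, and the derivative of $g$ is weak-star continuous. This covers smooth differential equations of any type with closed pointwise constraints in Hölder spaces. Conversely, the validity of either result for all such data implies the Schur property, and its validity for all closed sets implies $\dim Z<\infty$. We also study local constraints with uniformly bounded derivatives on graphs of subexponential growth. Their error bounds in $\ell_q$ do not depend on $q$ and are exponentially localized. For translation-invariant systems at a constant solution, these bounds hold exactly when the adjoint inclusion has no nonzero bounded solution.

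**Key Words.** Error bounds, Fritz John multipliers, Schur property, Hölder spaces, Wiener's lemma.

**AMS Classification.** 90C31, 49J52, 90C48, 46B20.

## 1. Introduction

We start from a constraint system

$$x\in C\quad\text{and}\quad g(x,u)=0,\tag{S}$$

where $C$ is a closed subset of a Banach space $X$, $u$ is a parameter and $g$ is a smooth mapping into a Banach space $Z$. Let $S(u)$ be its solution set, let $\bar x\in S(\bar u)$ and put $A=D_xg(\bar x,\bar u)$. One would like to know whether the error bound

$$d(x,S(u))\le a\|g(x,u)\|,\qquad x\in C,\ (x,u)\text{ near }(\bar x,\bar u),$$

follows from a condition at the reference point alone. The natural condition is that $-z^*\circ A$ be normal to $C$ at $\bar x$ only for $z^*=0$. Whenever this implication is true, so is the Fritz John rule.

The implication holds if $\dim Z<\infty$. In infinite dimensions the general results carry an additional hypothesis. Examples are the compactly epi-Lipschitzian property [5], [14], finite codimensionality [16], and the various forms of normal compactness [13], [19]. Such hypotheses are restrictive in function spaces [18].

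Bosch, Jourani and Henrion [6, Theorem 8] treated the systems $(x,y)\in C\times D$, $g(x,y,u)=0$. They showed that the compactness may be asked of either set, provided that the corresponding partial derivative is onto. They also gave an example in $\ell_2$ in which the Fritz John rule fails once these two assumptions are removed [6, Section 5.2].

We determine the spaces $Z$ in which both assumptions can be removed. Say that (S) has *weak-star data* if $X$ and $Z=E^*$ are dual spaces, $C$ is weak-star closed near $\bar x$, and $A$ is weak-star continuous. Our main result (Theorems 2, 6 and 11) is the following.

*The point condition implies the error bound for all systems with weak-star data if and only if $E$ has the Schur property. The same is true of the Fritz John rule. If all closed sets are admitted, either statement holds if and only if $\dim Z<\infty$.*

Duals of Schur spaces include $\ell_\infty$ and the Hölder spaces of exponent less than one. In Hölder spaces, closed pointwise constraints and smooth differential operators automatically have the required weak-star properties. We thus obtain a multiplier rule that assumes no ellipticity, closed range, interior point or convexity (Theorem 13). The multipliers belong to $Z^*$ and cannot always be taken in $E$.

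The positive part combines the Schur property with the argument of [6, Theorem 7], applied in finite-dimensional quotients of $Z$. The converse needs a different kind of example. The usual ones are linear or convex ([6], [19, Section 2.2]), but in the duals of certain non-Schur spaces every boundary point of a weak-star closed convex set is a support point (Remark 7). We construct instead a nonconvex set whose Clarke normal cone is trivial at a boundary point. Building functions from weak-star null sequences is an idea familiar from the differentiability theory of convex functions [4].

Our second result gives an explicit criterion, both necessary and sufficient, for a class of systems in sequence spaces. We consider nonconvex local constraints on a graph of subexponential growth. An error bound in one $\ell_q$ then implies an exponentially localized bound, and hence an error bound in every $\ell_q$. For translation-invariant systems at a constant solution, these bounds are equivalent to the absence of nonzero *bounded* multipliers (Theorem 8).

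For linear equations, results of this type are versions of Wiener's lemma and of Favard's condition [1], [8], [23]. We borrow the method of slowly varying weights from that theory. The nonlinear results known to us concern smooth monotone equations [22], or programs satisfying uniform linear independence and second order conditions [21]. Here the constraint sets are arbitrary closed sets, and solutions need not be unique.

Section 2 fixes the notation. Section 3 proves the error bound, and Section 4 shows that the Schur property is necessary. Section 5 deals with systems on graphs. Section 6 contains applications to optimality conditions, Hölder spaces, sensitivity analysis and difference inclusions.

## 2. Notation and Preliminaries

Throughout, $X$, $Y$, $Z$ and $E$ are real Banach spaces and $U$ is a metric space. Products carry the sum norm, and $B(x,r)$ is the closed ball. When $Z=E^*$, we regard $E$ as a subspace of $Z^*$ and write $\operatorname{cl}^*$ for the $\sigma(Z,E)$-closure. A set is *weak-star closed near* a point if its intersection with some ball centered at that point is weak-star closed.

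The space $E$ has the *Schur property* if its weakly null sequences converge to zero in norm. Finite-dimensional spaces and the spaces $\ell_1(I)$ have this property, and finite products preserve it.

We write $\partial_{\rm A}$ for Ioffe's approximate subdifferential, and $\partial_{\rm C}$ and $T_{\rm C}$ for Clarke's subdifferential and tangent cone. As in [6],

$$N_G(C,x)=\mathbb R_+\,\partial_{\rm A}d(\cdot,C)(x).$$

For $K\subset\mathbb R^n$, $N_{\rm F}(K,x)$ is the limiting Fréchet normal cone. We use the following facts about locally Lipschitzian functions on Banach spaces (see [12] and [9]).

**(P1)** At a local minimizer, $0\in\partial_{\rm A}f(x)$. Moreover $\partial_{\rm A}(f_1+\lambda f_2)\subset\partial_{\rm A}f_1+\lambda\partial_{\rm A}f_2$ for $\lambda\ge0$, and the subdifferential of $f_1(x)+f_2(y)$ is contained in $\partial_{\rm A}f_1(x)\times\partial_{\rm A}f_2(y)$.

**(P2)** The graph of $\partial_{\rm A}f$ is closed for the product of the norm and weak-star topologies.

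**(P3)** $\partial_{\rm A}f\subset\partial_{\rm C}f$. In particular, the elements of $N_G(C,x)$ are nonpositive on $T_{\rm C}(C,x)$.

**(P4)** If $x$ is a local minimizer of $f$ on $C$ and $k$ is a Lipschitz constant of $f$ near $x$, then $x$ is an unconstrained local minimizer of $f+k\,d(\cdot,C)$.

Ekeland's principle is used in the following form. Let $h\ge0$ be continuous on a complete metric space. For every point $x$ and every $\varepsilon>0$ there is a point $y$ which satisfies $\varepsilon d(x,y)\le h(x)$ and minimizes $h+\varepsilon d(\cdot,y)$.

Finally, $g$ is *of class $\mathcal C^1$ at $(\bar x,\bar u)$ in $x$* if the Fréchet derivative $D_xg$ exists near $(\bar x,\bar u)$, and $g$ and $D_xg$ are continuous at that point.

## 3. Error Bounds in Duals of Schur Spaces

We first show that the point condition yields openness up to weak-star closure. At this stage $X$ and the closed set $C$ are arbitrary.

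**Proposition 1.** *Let $Z=E^*$, where $E$ has the Schur property. Let $C\subset X$ be closed, $\bar x\in C$, and let $A:X\to Z$ be linear and bounded. Suppose that $-z^*\circ A\in N_G(C,\bar x)$ only for $z^*=0$. Then there are $\kappa,r>0$ such that*

$$B(Ax,\kappa t)\subset\operatorname{cl}^*A(C\cap B(x,t)),\qquad\forall x\in C\cap B(\bar x,r),\ \forall t\in\,]0,r].\tag{1}$$

*Proof.* If not, there are $x_n\to\bar x$ in $C$, $t_n\to0^+$ and $z_n\in Z$ such that, with $C_n=C\cap B(x_n,t_n)$,

$$\|z_n-Ax_n\|\le t_n/n,\qquad z_n\notin\operatorname{cl}^*A(C_n).$$

By the definition of the weak-star topology, there is a finite-dimensional subspace $L_n\subset E$ whose restriction map $R_n:Z\to L_n^*$ satisfies

$$R_n(Ax-z_n)\ne0,\qquad\forall x\in C_n.$$

Choose a norm $q_n$ on $L_n^*$, differentiable away from the origin, with $\|\cdot\|\le q_n\le2\|\cdot\|$. Set $h_n(x)=q_n(R_n(Ax-z_n))$, so that $h_n(x_n)\le2t_n/n$. Ekeland's principle gives $y_n\in C_n$, with $\|y_n-x_n\|\le t_n/2$, which minimizes $h_n+\frac4n\|\cdot-y_n\|$ on $C_n$.

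Let $p_n\in L_n^{**}=L_n$ be the derivative of $q_n$ at $\zeta_n=R_n(Ay_n-z_n)\ne0$. Since $q_n$ is $2$-Lipschitzian and $\langle p_n,\zeta_n\rangle=q_n(\zeta_n)\ge\|\zeta_n\|$, we have

$$p_n\in E,\qquad1\le\|p_n\|\le2.\tag{2}$$

The function $h_n$ has Fréchet derivative $p_n\circ A$ at $y_n$, and $C_n$ coincides with $C$ near $y_n$. Hence $y_n$ is a local minimizer on $C$ of

$$x\mapsto\langle p_n,Ax\rangle+\tfrac5n\|x-y_n\|.$$

Put $k=2\|A\|+5$. By (P4), (P1) and (P3) there is $x_n^*$ with

$$x_n^*\in k\,\partial_{\rm A}d(\cdot,C)(y_n),\qquad\|x_n^*+p_n\circ A\|\le5/n.\tag{3}$$

By (2) and the Schur property, $(p_n)$ is not weakly null in $E$. So there are $z\in Z$ and $\delta>0$ such that $|\langle p_n,z\rangle|\ge\delta$ along a subsequence. This subsequence has a subnet converging weak-star in $Z^*$ to some $z^*$, and $z^*\neq0$. From (3) and (P2) we get $-z^*\circ A\in k\,\partial_{\rm A}d(\cdot,C)(\bar x)$, contrary to the hypothesis. □

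To remove the closure in (1) we use the following assumption.

**(H)** For all $x\in C$ near $\bar x$ and all $t$ in some fixed interval $]0,t_0]$, the norm closure of $A(C\cap B(x,t))$ is weak-star closed.

Assumption (H) holds for weak-star data, because $C\cap B(x,t)$ and its image are then weak-star compact. It also holds for every closed set $C$ when $\dim Z<\infty$.

**Theorem 2.** *Suppose that:*

(i) *$C$ is closed and $(\bar x,\bar u)$ is a solution of* (S).

(ii) *$g$ is of class $\mathcal C^1$ at $(\bar x,\bar u)$ in $x$, and $A=D_xg(\bar x,\bar u)$.*

(iii) *$Z=E^*$, where $E$ has the Schur property.*

(iv) (S) *has weak-star data or, more generally,* (H) *holds.*

*Then $(\beta)\Longrightarrow(\alpha)$, where*

$(\alpha)$ *there are $a,r>0$ such that $d(x,S(u))\le a\|g(x,u)\|$ for all $x\in C\cap B(\bar x,r)$ and $u\in B(\bar u,r)$;*

$(\beta)$ *the only $z^*\in Z^*$ with $-z^*\circ A\in N_G(C,\bar x)$ is $z^*=0$.*

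*Proof.* We use the Lyusternik–Graves iteration [11]. Take $\kappa$ and $r$ from Proposition 1. Reducing $r$, we may assume by (H) that (1) holds with the norm closure. By (ii) we may also assume that

$$\|g(x',u)-g(x,u)-A(x'-x)\|\le\tfrac\kappa4\|x'-x\|\tag{4}$$

for $x,x'\in B(\bar x,r)$ and $u\in B(\bar u,r)$. Choose $r'\in\,]0,r/2]$ such that $\|g\|\le\kappa r/4$ on $B(\bar x,r')\times B(\bar u,r')$.

Fix $x_0\in C\cap B(\bar x,r')$ and $u\in B(\bar u,r')$. Given $x_j$, put $\eta_j=\|g(x_j,u)\|$, and stop if $\eta_j=0$. Otherwise (1), with $t=\eta_j/\kappa$, provides $x_{j+1}\in C$ such that

$$\|x_{j+1}-x_j\|\le\eta_j/\kappa,\qquad\|A(x_{j+1}-x_j)+g(x_j,u)\|\le\eta_j/4.$$

By (4), $\eta_{j+1}\le\eta_j/2$. The steps therefore have total length at most $2\eta_0/\kappa\le r/2$. So the points stay in $B(\bar x,r)$ and the construction can be continued. Its last point, or its limit, belongs to $S(u)$. This proves $(\alpha)$ with $a=2/\kappa$ and radius $r'$. □

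For product sets we obtain the conclusion of [6, Theorem 8], with no compactness assumption on either set and no surjectivity assumption on either partial derivative.

**Corollary 3.** *Let $X$ and $Y$ be dual spaces and $Z=E^*$, where $E$ has the Schur property. Let $C\subset X$ and $D\subset Y$ be closed, and weak-star closed near $\bar x\in C$ and $\bar y\in D$. Let $g$ vanish at $(\bar x,\bar y,\bar u)$ and be of class $\mathcal C^1$ there in $(x,y)$, with weak-star continuous partial derivatives $A_1$ and $A_2$. Suppose that*

$$-z^*\circ A_1\in N_G(C,\bar x),\quad-z^*\circ A_2\in N_G(D,\bar y)\quad\Longrightarrow\quad z^*=0.$$

*Then $(\alpha)$ holds for the system $(x,y)\in C\times D$, $g(x,y,u)=0$.*

*Proof.* We have $d((x,y),C\times D)=d(x,C)+d(y,D)$. By (P1), the normal cone to $C\times D$ is contained in the product of the normal cones, so Theorem 2 applies. □

The criterion also has a primal form. It extends to duals of Schur spaces a tangential condition known for finite-dimensional ranges [2].

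**Corollary 4.** *Assume* (i)–(iv) *of Theorem 2.*

(a) *If $A(T_{\rm C}(C,\bar x))$ is norm dense in $Z$, then $(\alpha)$ holds.*

(b) *If $C$ is convex, then $(\beta)$ is equivalent to Robinson's condition $0\in\operatorname{int}A(C-\bar x)$.*

*Proof.* If $-z^*\circ A\in N_G(C,\bar x)$, then $z^*\ge0$ on $A(T_{\rm C}(C,\bar x))$ by (P3). So the density assumption implies $(\beta)$, which proves (a). For convex $C$ we have $C-\bar x\subset T_{\rm C}(C,\bar x)$, so Robinson's condition implies $(\beta)$ as well. For the converse, apply Theorem 2 to the mapping $A(x-\bar x)-u$, $u\in Z$. □

## 4. Necessity of the Schur Property

All the counterexamples in this section come from one construction.

**Proposition 5.** *Let $Z$ be a Banach space and let $(p_n)$ be a weak-star null sequence of unit vectors in $Z^*$. Then there are a vector $e\in Z$ and a set $Q\subset Z$ containing $0$ such that:*

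(a) *$Q$ is closed for the weakest topology making all the $p_n$ continuous;*

(b) *$se\notin Q$ for $0<s\le1$;*

(c) *$T_{\rm C}(Q,0)=Z$ and $\partial_{\rm C}d(\cdot,Q)(0)=\{0\}$.*

*Proof.* Passing to a subsequence, we find unit vectors $e_m$ with $p_m(e_m)>3/4$ and $|p_n(e_m)|<1/4$ for $n>m$. Let $\sigma,\tau\in\{-1,1\}$. If $m\ne n$, or if $m=n$ and $\sigma=\tau$, then

$$\exists h\in Z:\qquad\|h\|\le1,\quad\sigma p_m(h)\ge\tfrac1{12},\quad\tau p_n(h)\ge\tfrac1{12}.\tag{5}$$

Indeed, take $h=(2\sigma e_m+\tau e_n)/3$ if $m<n$, and $h=\sigma e_m$ if $m=n$.

By Baire's theorem there is $e$ with $p_n(e)\ne0$ for all $n$. Changing the signs of some $p_n$ does not affect (5), so we may assume that $p_n(e)>0$. Put $a_n=4^{-n}p_n(e)$ and

$$\varphi_n(z)=\min\Big\{p_n(z)-a_n,\ \ \tfrac12a_m-p_m(z)\ \ (1\le m\le n-2)\Big\},$$

$$\varphi(z)=\sup_{n\ge1}\max\{\varphi_n(z),0\},\qquad Q=\{z:\varphi(z)=0\}.$$

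The function $\varphi$ is $1$-Lipschitzian and $\varphi(0)=0$. Since $Q=\bigcap_n\{\varphi_n\le0\}$, (a) holds. We have $\varphi_n(se)>0$ whenever $4^{-n}<s<8\cdot4^{-n}$. These intervals cover $]0,1]$, which gives (b).

*Step 1: $d(\cdot,Q)\le13\varphi$.* If $k\le n-2$ and $\varphi_n(z)>0$, then $p_k(z)<a_k/2$ and so $\varphi_k(z)<0$. Thus $\varphi_k$ and $\varphi_n$ are never both positive when $|k-n|\ge2$. In particular, $\varphi=\max_{|k-n|\le1}\varphi_k$ on the open set $\{\varphi_n>0\}$.

Let $\varphi(z)>0$. By what precedes, $I=\{k:\varphi_k(z)=\varphi(z)\}$ has one or two elements, and $\varphi=\max_{k\in I}\varphi_k$ near $z$. For $k\in I$, let $\ell_k$ be an affine function in the definition of $\varphi_k$ which attains the minimum at $z$. Then $\varphi\le\max_{k\in I}\ell_k$ near $z$, and $\ell_k(z)=\varphi(z)>0$.

The functions $p_m-a_m$ and $\frac12a_m-p_m$ cannot both be positive at $z$. So (5) applies to the linear parts of the $\ell_k$, and it gives $h$ with $\|h\|\le1$ and

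$$\varphi(z-th)\le\varphi(z)-t/12\qquad\text{for small }t>0.$$

Hence a point $z\notin Q$ cannot minimize $\varphi+\frac1{13}\|\cdot-z\|$. The estimate now follows from Ekeland's principle with $\varepsilon=1/13$.

*Step 2: proof of* (c). Fix $M$ and put $\rho=\frac18\min_{m\le M}a_m$. Let $\|z\|\le\rho$. Then $\varphi_n(z)<0$ for $n\le M$, while for $m\le M<n$,

$$\tfrac12a_m-p_m(z)\ge3\rho>p_n(z)-a_n.$$

So on $B(0,\rho)$ the terms containing $p_1,\dots,p_M$ play no role in the definition of $\varphi$. Therefore

$$|\varphi(z)-\varphi(z')|\le\sup_{m>M}|p_m(z-z')|,\qquad z,z'\in B(0,\rho).$$

Together with Step 1 this gives, for every $h\in Z$,

$$\limsup_{Q\ni z\to0,\ t\downarrow0}\frac{d(z+th,Q)}t\le13\sup_{m>M}|p_m(h)|.$$

The right-hand side tends to $0$ as $M\to\infty$. By [9, Theorem 2.4.5], $h\in T_{\rm C}(Q,0)$, that is, Clarke's derivative of $d(\cdot,Q)$ at $0$ vanishes in the direction $h$. Since $h$ is arbitrary, (c) follows. □

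**Theorem 6.** *For $Z=E^*$ the following assertions are equivalent:*

(a) *$E$ has the Schur property.*

(b) *$(\beta)\Rightarrow(\alpha)$ for every system* (S) *with values in $Z$ which has weak-star data and satisfies* (i) *and* (ii) *of Theorem 2.*

(c) *$N_G(Q,z)\ne\{0\}$ for every weak-star closed set $Q\subset Z$ and every point $z$ in its norm boundary.*

*Moreover, for an arbitrary Banach space $Z$, the implication $(\beta)\Rightarrow(\alpha)$ holds for all systems with values in $Z$ satisfying* (i) *and* (ii) *if and only if $\dim Z<\infty$.*

*Proof.* Theorem 2 gives (a)$\Rightarrow$(b).

Assume (b), and let $Q$ be weak-star closed with $N_G(Q,z)=\{0\}$. The system $x\in Q$, $x-u=0$ satisfies $(\beta)$ at $(z,z)$. It is therefore solvable for all $u$ near $z$, so $z\in\operatorname{int}Q$. This proves (c).

If (a) fails, $E$ contains a weakly null sequence of unit vectors. Proposition 5 then gives a weak-star closed set $Q$ with $0$ in its boundary, and $N_G(Q,0)=\{0\}$ by (P3). So (c) fails.

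For the last assertion, if $\dim Z<\infty$ then (iii) and (iv) of Theorem 2 are automatic. If $\dim Z=\infty$, the Josefson–Nissenzweig theorem [10, Chapter XII] provides a weak-star null sequence of unit vectors in $Z^*$. With $Q$ from Proposition 5, the system $x\in Q$, $x-u=0$ satisfies $(\beta)$ at the origin, but not $(\alpha)$. □

**Remark 7.** Convex sets do not suffice to prove (c)$\Rightarrow$(a). Let $E$ be the Lorentz sequence space $d(w,1)$ with weights $w_i=i^{-1/2}$. Its unit vector basis is weakly null, so $E$ is not a Schur space. Yet every boundary point of a weak-star closed convex set $Q\subset E^*$ is a support point.

To see this, suppose that $0$ is a boundary point of $Q$ with no nonzero normal, and let $\sigma_Q\ge0$ be the support function of $Q$ on $E$. A bounded sequence in $E$ along which $\sigma_Q\to0$ must be weakly null, because its weak-star cluster points in $E^{**}$ are normals.

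By separation there are unit vectors $p_n\in E$ with $\sigma_Q(p_n)\le2^{-n}$. They are weakly null, so after passing to a subsequence we have $\|p_n-b_n\|\le2^{-n}$ for a normalized block sequence $(b_n)$. The basis of $E$ is unconditional and boundedly complete. Hence there are successive intervals $I_k$ with $N_k=\|\sum_{n\in I_k}b_n\|\ge k$.

The coordinates of the normalized blocks $u_k=N_k^{-1}\sum_{I_k}b_n$ tend uniformly to zero. Every such sequence in $d(w,1)$ has a subsequence equivalent to the basis of $\ell_1$ [17, Proposition 4.e.3], so $(u_k)$ is not weakly null. But $u_k'=N_k^{-1}\sum_{I_k}p_n$ satisfies $\|u_k'-u_k\|\to0$ and $\sigma_Q(u_k')\to0$, a contradiction.

## 5. Error Bounds for Systems on Graphs

When $Z=\ell_\infty$, the multipliers in $(\beta)$ are finitely additive measures. For constraints with a local structure they can be replaced by sequences, and the criterion becomes exact.

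Let $V$ be a connected graph with path distance $\rho$, and put $V[v]=\{w:\rho(v,w)\le1\}$. We say that $V$ has *subexponential growth* if

$$M(\gamma):=\sup_v\sum_we^{-\gamma\rho(v,w)}<\infty,\qquad\forall\gamma>0.$$

In this case $\Delta=\sup_v|V[v]|$ is finite. Consider the system

$$x_v\in K_v\quad\text{and}\quad g_v(x)=z_v,\qquad v\in V,\tag{S$_V$}$$

where $K_v\subset\mathbb R^n$ is closed and $g_v$ is a $\mathcal C^1$ function of $(x_w)_{w\in V[v]}$ with values in $\mathbb R^m$. Put $C=\prod_vK_v$ and $g=(g_v)$, and let $S(z)$ be the solution set. The norms $\|\cdot\|_q$, $1\le q\le\infty$, are built from the euclidean norm $|\cdot|$ at each vertex.

Fix $\bar x\in S(0)$ and put $C_r=\{x\in C:\|x-\bar x\|_\infty\le r\}$. We assume that the matrices $A_{wv}(y)=\partial g_w(y)/\partial x_v$ have norm at most $L$ whenever $\|y-\bar x\|_\infty\le1$. We write

$$(Dg(y)^\top p)_v=\sum_{w\in V[v]}A_{wv}(y)^\top p_w.$$

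We shall compare the following properties.

$(\alpha_q)$ There are $a,r>0$ such that, if $x\in C_r$, $\|z\|_\infty\le r$ and $\|g(x)-z\|_q<\infty$, then
$$\inf_{x'\in S(z)}\|x'-x\|_q\le a\|g(x)-z\|_q.$$

$(\alpha_{\exp})$ There are $a,\gamma,r>0$ such that, if $x\in C_r$ and $\|z\|_\infty\le r$, then some $x'\in S(z)$ satisfies
$$|x'_v-x_v|\le a\sup_we^{-\gamma\rho(v,w)}|g_w(x)-z_w|,\qquad\forall v\in V.$$

$(\delta_s)$ There are $b>0$ and $r\in\,]0,1]$ such that
$$\|p\|_s\le b\|Dg(y)^\top p+\nu\|_s$$
for all $y\in C_r$ and all finitely supported $p$ and $\nu$ with $\nu_v\in N_{\rm F}(K_v,y_v)$.

We call the system *homogeneous* if $V$ is the Cayley graph of a group, with a finite symmetric generating set $\Sigma$ containing the identity $1$, and if

$$K_v=K,\qquad g_v(x)=G((x_{v\sigma})_{\sigma\in\Sigma}),\qquad\bar x_v=\bar k\qquad\text{for all }v.$$

Let $A_\sigma$ be the partial derivatives of $G$ at $(\bar k,\dots,\bar k)$. For such a system the point condition is:

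$(\beta_\infty)$ The only bounded solution $p$ of the following inclusion is $p=0$:
$$-\sum_{\sigma\in\Sigma}A_\sigma^\top p_{v\sigma^{-1}}\in N_{\rm F}(K,\bar k),\qquad\forall v\in V.$$

**Theorem 8.** *Suppose that $V$ has subexponential growth and that the derivatives are bounded as above. For any $q,s\in[1,\infty]$, the properties $(\alpha_q)$, $(\delta_s)$ and $(\alpha_{\exp})$ are equivalent. For a homogeneous system they are also equivalent to $(\beta_\infty)$.*

*Proof.* *Step 1: $(\alpha_q)\Rightarrow(\delta_s)$ when $1/q+1/s=1$.* Let $y\in C$ be so close to $\bar x$ that $\|y-\bar x\|_\infty<r$ and $\|g(y)\|_\infty<r$. Let $p\ne0$ and $\nu$ be finitely supported, and suppose first that each $\nu_v$ is a Fréchet normal to $K_v$ at $y_v$.

Choose a finitely supported $h$ with $\|h\|_q=1$ and $\langle p,h\rangle=\|p\|_s$. For small $t>0$ there is $y^t\in S(g(y)-th)$ with $\|y^t-y\|_q\le2at$. Only finitely many coordinates enter the pairings below. Hence $\langle\nu,y^t-y\rangle\le o(t)$ and

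$$t\|p\|_s=-\langle Dg(y)^\top p,y^t-y\rangle+o(t)\le2at\,\|Dg(y)^\top p+\nu\|_s+o(t).$$

This gives the estimate with $b=2a$. It extends to limiting normals by moving finitely many coordinates of $y$ and passing to the limit.

*Step 2: a weighted estimate.* Assume $(\delta_s)$ for some $s$. Take $y,p,\nu$ as there and put $\xi=Dg(y)^\top p+\nu$. For any weight $\theta:V\to\mathbb R_+$, the vector $\theta_v\nu_v$ is again a normal, and

$$(Dg(y)^\top(\theta p))_v+\theta_v\nu_v=\theta_v\xi_v+\sum_{w\in V[v]}(\theta_w-\theta_v)A_{wv}(y)^\top p_w.\tag{6}$$

Choose $\gamma>0$ with $bL\Delta(e^{2\gamma}-1)\le1/2$. Fix $l\in V$ and let $\theta_v=e^{-2\gamma\rho(l,v)}$. For $w\in V[v]$ we have $|\theta_w-\theta_v|\le(e^{2\gamma}-1)\theta_w$. So the last term of (6) has $\ell_s$-norm at most $\|\theta p\|_s/(2b)$. Applying $(\delta_s)$ to $\theta p$ and $\theta\nu$, we obtain

$$|p_l|\le\|\theta p\|_s\le2b\|\theta\xi\|_s\le2b\sum_ve^{-2\gamma\rho(l,v)}|\xi_v|.$$

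Now let $\omega$ be any positive weight with $\omega_l\le e^{\gamma\rho(l,v)}\omega_v$ for all $l,v$. Multiplying by $\omega_l$ and summing over $l$ gives

$$\sum_l\omega_l|p_l|\le c\sum_v\omega_v|\xi_v|,\qquad c=2bM(\gamma).\tag{7}$$

*Step 3: $(\delta_s)\Rightarrow(\alpha_{\exp})$.* Let $r$ be the radius in $(\delta_s)$, and choose $r'>0$ with $r'(1+2c(L\Delta+1))\le r$. Let $x\in C_{r'}$ and $\|z\|_\infty\le r'$, with $g(x)\ne z$. The weight

$$\omega_v=\sup_we^{-\gamma\rho(v,w)}|g_w(x)-z_w|$$

is admissible in (7), and $\omega_v\le(L\Delta+1)r'$.

Let $I\subset V$ be finite and nonempty, and put $J=\bigcup_{v\in I}V[v]$. Minimize

$$\max_{v\in I}\frac{|g_v(y)-z_v|}{\omega_v}+\frac1{2c}\max_{v\in J}\frac{|y_v-x_v|}{\omega_v}$$

over those $y\in C$ which agree with $x$ outside $J$. This problem is finite-dimensional and coercive, and the value at $x$ is at most $1$. So there is a minimizer $y$, and $|y_v-x_v|\le2c\omega_v$ for all $v$. In particular, $y\in C_r$.

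Suppose that the first maximum is positive at $y$. Fermat's rule and the finite-dimensional sum and chain rules [20, Chapter 10] then give $p$ supported in $I$, and normals $\nu_v\in N_{\rm F}(K_v,y_v)$ supported in $J$, such that

$$\sum_v\omega_v|p_v|=1,\qquad\sum_v\omega_v|(Dg(y)^\top p+\nu)_v|\le\frac1{2c}.$$

This contradicts (7). Hence $g_v(y)=z_v$ for all $v\in I$.

Let $I$ increase to $V$ and extract a coordinatewise convergent subsequence of the minimizers. Its limit $x'$ belongs to $S(z)$ and satisfies $|x_v'-x_v|\le2c\omega_v$.

*Step 4: $(\alpha_{\exp})\Rightarrow(\alpha_q)$ for every $q$.* Bound the supremum by the sum. The symmetric kernel $e^{-\gamma\rho(v,w)}$ has norm at most $M(\gamma)$ on every $\ell_q$. Steps 1–4 prove the first assertion.

*Step 5: $(\delta_\infty)\Leftrightarrow(\beta_\infty)$ for homogeneous systems.* Assume $(\delta_\infty)$. Let $p$ be a bounded solution of the inclusion, and put $\nu=-Dg(\bar x)^\top p$. Use (6) with $y=\bar x$, $\xi=0$ and the finitely supported weight $\theta_v=\max\{0,1-\rho(l,v)/j\}$. We get $|p_l|\le bL\Delta\|p\|_\infty/j$ for all $l$ and $j$. So $p=0$.

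Conversely, suppose that $(\delta_\infty)$ fails. Then there are $y^j\in C$ converging uniformly to $\bar x$, and admissible $p^j,\nu^j$, with

$$\|p^j\|_\infty=1,\qquad\|Dg(y^j)^\top p^j+\nu^j\|_\infty\to0.$$

Left translations preserve the system, so we may assume that $|p^j_1|=1$. A subsequence of $(p^j)$ converges coordinatewise to a bounded $p\neq0$. Along it, $\nu^j_v\to-(Dg(\bar x)^\top p)_v$. Since $N_{\rm F}(K,\cdot)$ has a closed graph, $p$ violates $(\beta_\infty)$. □

Among Cayley graphs, the growth assumption cannot be weakened, even for linear inequalities.

**Proposition 9.** *On every Cayley graph which does not have subexponential growth there is a homogeneous system, with $G$ linear and $K$ a polyhedral convex cone, which satisfies $(\alpha_\infty)$ but not $(\alpha_1)$.*

*Proof.* Choose $\mu\in\,]0,1[$ with $\sum_v\mu^{\rho(1,v)}=\infty$. Take

$$x_v=(s_v,(t_{v,\sigma})_{\sigma\in\Sigma})\in K=\mathbb R\times\mathbb R_+^\Sigma,\qquad g_{v,\sigma}(x)=s_{v\sigma}-\mu s_v-t_{v,\sigma},\qquad\bar x=0.$$

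Given $x\in C$ and $z$, let $\eta=\|g(x)-z\|_\infty$. Then $s'=s+\eta/(1-\mu)$ and $t'=t+\eta+g(x)-z$ define a point of $S(z)$. This proves $(\alpha_\infty)$.

Now let $x=0$, and let $z$ have the single nonzero entry $z_{1,1}=\varepsilon>0$. Every point of $S(z)$ satisfies $s_1\ge\varepsilon$ and $s_{v\sigma}\ge\mu s_v$. Hence $s_v\ge\varepsilon\mu^{\rho(1,v)}$, which is not summable. □

On $\mathbb Z^2$, condition $(\beta_\infty)$ cannot be replaced by any algorithmic test.

**Proposition 10.** *No algorithm decides whether the error bounds of Theorem 8 hold for a homogeneous system on $\mathbb Z^2$ with $\bar x=0$, $G$ linear and $K$ a finite union of hyperplanes, all with integer coefficients.*

*Proof.* Take a finite nonempty set $\mathcal T$ of Wang tiles. Identify the colors with the basis vectors of $\mathbb R^c$, and each tile with the vector $\tau\in(\mathbb R^c)^4$ of its east, west, north and south colors. Let $K=\bigcup_{\tau\in\mathcal T}\tau^\perp$.

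A Fréchet normal to $K$ at a point of $\tau^\perp$ lies in $\mathbb R\tau$. All of $\mathbb R\tau$ is obtained at the points of $\tau^\perp$ which lie on no other hyperplane. Hence $N_{\rm F}(K,0)=\bigcup_\tau\mathbb R\tau$.

With $i=(1,0)$ and $j=(0,1)$, put

$$g_v(x)=(x_v^{\rm E}+x_{v+i}^{\rm W},\ x_v^{\rm N}+x_{v+j}^{\rm S}).$$

For $p_v=(h_v,k_v)$, the adjoint inclusion says that

$$(h_v,h_{v-i},k_v,k_{v-j})=\lambda_v\tau(v),\qquad\lambda_v\in\mathbb R,\quad\tau(v)\in\mathcal T.$$

Summing the coordinates of $h_v$ and of $k_v$ shows that $\lambda_v$ is constant. If this constant is not zero, adjacent tiles match. Conversely, a tiling gives a nonzero bounded solution. So $(\beta_\infty)$ holds exactly when $\mathcal T$ does not tile the plane. This is undecidable by Berger's theorem [3]. □

## 6. Applications

### 6.1. Necessary Optimality Conditions

Let $\bar x$ be a local solution of the problem

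$$\min\{f(x):x\in C,\ g(x)=0\},\tag{8}$$

where $C$ is closed, $f$ is Lipschitzian near $\bar x$, and $g$ is of class $\mathcal C^1$ at $\bar x$ with derivative $A$. A *Fritz John multiplier* is a nonzero pair $(\lambda,z^*)\in\mathbb R_+\times Z^*$ such that

$$0\in\lambda\,\partial_{\rm A}f(\bar x)+z^*\circ A+N_G(C,\bar x).\tag{9}$$

**Theorem 11.**

(a) *Let $Z=E^*$, where $E$ has the Schur property. If* (8) *has weak-star data, or more generally satisfies* (H), *then a Fritz John multiplier exists. Under $(\beta)$ one can take $\lambda=1$.*

(b) *If $E$ does not have the Schur property, some problem* (8) *with $Z=E^*$ and weak-star data has no Fritz John multiplier.*

(c) *For every infinite-dimensional Banach space $Z$, some problem* (8) *with $C$ weakly closed has no Fritz John multiplier.*

*In* (b) *and* (c), *$f$ and $g$ can be taken linear, with $g$ onto.*

*Proof.* (a) If $(\beta)$ fails, there is a multiplier with $\lambda=0$. If it holds, Theorem 2 and two applications of (P4) show that $\bar x$ is a local minimizer of

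$$f+k_1\|g(\cdot)\|+k_2\,d(\cdot,C)$$

for some $k_1,k_2>0$. The mapping $g$ is strictly differentiable at $\bar x$. By (P3) and Clarke's chain rule [9, Theorem 2.3.10], every element of $\partial_{\rm A}\|g(\cdot)\|(\bar x)$ has the form $z^*\circ A$. Now (P1) gives (9) with $\lambda=1$.

(b), (c) Choose $(p_n)$ as in the proof of Theorem 6, and take $Q$ and $e$ from Proposition 5. On $X=Z\times\mathbb R$ put

$$C=Q\times\mathbb R,\qquad g(z,s)=z-se,\qquad f(z,s)=-s.$$

No feasible point has $0<s\le1$, so the origin is a local solution. By (P3), $N_G(C,0)=\{0\}$. Thus (9) reads $z^*=0$ and $\lambda+\langle z^*,e\rangle=0$, which forces $(\lambda,z^*)=0$. □

**Remark 12.** The multiplier $z^*$ need not belong to $E$. Adapting the example of [6], let $C=X=Z=\ell_\infty$, $g(x)=(x_n/n)$ and $f(x)=\sum x_n/n^2$. The only feasible point is $0$. By (9), the value of $z^*$ at the $n$th unit vector is $-\lambda/n$. These values must be summable, so $\lambda=0$. The multipliers $z^*$ are therefore the nonzero functionals that vanish on $c_0$.

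### 6.2. Problems in Hölder Spaces

Let $\Omega\subset\mathbb R^d$ be a bounded domain with Lipschitz boundary. Fix $k\ge0$ and $0<\vartheta<1$, and let $X=C^{k,\vartheta}(\overline\Omega,\mathbb R^n)$. Write $j^kx(t)\in\mathbb R^N$ for the list of derivatives of $x$ of order at most $k$ at $t$. We impose the constraints

$$j^kx(t)\in K(t)\quad(t\in\overline\Omega),\qquad\Phi_i(t,j^kx(t))=0\quad(t\in\Gamma_i,\ i=1,\dots,l).\tag{10}$$

Here the sets $K(t)\subset\mathbb R^N$ are closed, the sets $\Gamma_i\subset\overline\Omega$ are closed and nonempty, and each $\Phi_i:\mathbb R^d\times\mathbb R^N\to\mathbb R$ is of class $\mathcal C^3$. Let $C$ be the set defined by the first group of constraints, and put

$$g(x)=\big(\Phi_i(\cdot,j^kx)|_{\Gamma_i}\big)_i\in Z=\prod_iC^{0,\vartheta}(\Gamma_i).$$

**Theorem 13.** *Every local minimizer in $X$ of a locally Lipschitzian function under the constraints* (10) *has a Fritz John multiplier. At every feasible point where $(\beta)$ holds, the system $x\in C$, $g(x)-u=0$, with $u\in Z$, has the error bound $(\alpha)$.*

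*Proof.* Up to an equivalent norm, $C^{0,\vartheta}(\Gamma_i)$ is the dual of $\mathbb R\times\mathcal F_i$, where $\mathcal F_i$ is the Lipschitz-free space over $(\Gamma_i,|\cdot|^\vartheta)$. On bounded sets, its weak-star topology is that of uniform convergence [24]. Kalton [15] proved that $\mathcal F_i$ has the Schur property when $0<\vartheta<1$. So $Z$ is the dual of a Schur space.

Hölder spaces are Banach algebras, so Taylor's formula shows that $g$ is of class $\mathcal C^1$. Its derivative $A$ is a differential operator of order at most $k$ with Hölder coefficients.

Closed balls of $X$ are compact in $C^k$ by the Arzelà–Ascoli theorem, and $C$ is relatively closed in $X$ for the $C^k$ norm. Hence $A(C\cap B(x,t))$ is bounded in $Z$ and compact for uniform convergence. It is therefore weak-star compact, and (H) holds. Apply Theorems 11 and 2. □

### 6.3. Sensitivity Analysis

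The coderivative criterion for Lipschitzian stability ordinarily requires partial sequential normal compactness [19, Chapter 4]. For linear inequality systems with parameters in $\ell_\infty$, a point criterion was obtained directly in [7]. Theorem 2 gives the sufficiency of such a criterion for arbitrary weak-star closed graphs.

**Corollary 14.** *Let $Z=E^*$, where $E$ has the Schur property.*

(a) *Let $Y$ be a dual space, and let $F:Z\rightrightarrows Y$ have a weak-star closed graph containing $(\bar z,\bar y)$. Suppose that $(z^*,0)\in N_G(\operatorname{gph}F,(\bar z,\bar y))$ only for $z^*=0$. Then, for some $a>0$,*
$$d(y,F(u))\le a\|z-u\|$$
*for all $(z,y)\in\operatorname{gph}F$ near $(\bar z,\bar y)$ and all $u$ near $\bar z$.*

(b) *A weak-star lower semicontinuous function $v:Z\to\mathbb R\cup\{+\infty\}$, finite at $\bar z$, is Lipschitzian near $\bar z$ if and only if $(z^*,0)\in N_G(\operatorname{epi}v,(\bar z,v(\bar z)))$ only for $z^*=0$.*

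*Proof.* (a) Apply Theorem 2 with $C=\operatorname{gph}F$ and $g((z,y),u)=z-u$.

(b) Suppose that the condition holds, and apply (a) to $F(z)=[v(z),+\infty[$. This first gives $v(u)\le v(\bar z)+a\|u-\bar z\|$ for $u$ near $\bar z$, so $v$ is continuous at $\bar z$. We may then take $y=v(z)$ in (a), and obtain $v(u)\le v(z)+a\|u-z\|$ for $u,z$ near $\bar z$.

Conversely, if $v$ is $k$-Lipschitzian near $\bar z$, every vector $(h,k\|h\|)$ is Clarke tangent to its epigraph at $(\bar z,v(\bar z))$. The condition follows from (P3). □

### 6.4. Difference Inclusions on an Infinite Horizon

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have a closed graph, and let $0\in F(0)$. We assume no convexity, boundedness or Lipschitz property. Consider the perturbed inclusion

$$\xi_{k+1}\in F(\xi_k)+z_k,\qquad k\in\mathbb Z.\tag{11}$$

**Corollary 15.** *The following assertions are equivalent:*

(a) *The Euler–Lagrange inclusion*
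$$(-p_{k-1},p_k)\in N_{\rm F}(\operatorname{gph}F,(0,0)),\qquad k\in\mathbb Z,$$
*has no nonzero bounded solution.*

(b) *There are $a,\gamma,r>0$ with the following property. If $\xi$ solves* (11) *with perturbation $z$, and $\|\xi\|_\infty,\|z\|_\infty,\|z'\|_\infty\le r$, then* (11) *with perturbation $z'$ has a solution $\xi'$ such that*
$$|\xi_k'-\xi_k|\le a\sup_je^{-\gamma|k-j|}|z_j'-z_j|,\qquad\forall k\in\mathbb Z.$$

*Proof.* Take $V=\mathbb Z$, $x_k=(\xi_k,\eta_k)\in K=\operatorname{gph}F$ and $g_k(x)=\xi_{k+1}-\eta_k$. For this homogeneous system, (a) is $(\beta_\infty)$. Eliminating $\eta_k=\xi_{k+1}-z_k$ shows that (b) is $(\alpha_{\exp})$, up to a change of constants. The result follows from Theorem 8. □
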